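\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof of Exponential Lower Bounds for Locally Decodable Codes for Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Insdel LDC encodes $n$ bits into $m$ bits so that, after a $\delta$ fraction of insertions and deletions, any message bit can be guessed with advantage $\eps$ from $q$ queries. Blocki, Cheng, Grigorescu, Li, Zheng and Zhu (FOCS 2021) proved that for constant $\delta,\eps$ and $q\ge3$, non-adaptive decoding forces $m=\exp(\Omega(n^{1/(2q-4)}))$. They obtained the exponent $1/(2q-3)$ when the encoder and decoder share a private key.

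We give a short, self-contained proof of their theorem, including its dependence on all parameters. For binary codes with non-adaptive decoders and any $q\ge 2$, we show that
$\log m\ge \frac{\delta}{76}(\eps^2n)^{1/(2\floor{q/2})}$.
This also holds with a private key that fails with probability at most $\eps/2$.

The errors come from a single random walk with Cauchy steps. Under this walk, rounding the gaps of a query to a geometric grid costs a constant factor per gap, and all rounded queries fit inside one small set. Two short supplements show that for constant $\delta,\eps$, non-adaptive codes of polynomial length need $2^{\Omega(\sqrt{\log n})}$ queries, and that $2$-query codes have $n=O((\delta\eps)^{-4})$.
\end{abstract}

\section{Introduction}

A Locally Decodable Code (LDC) lets one recover any bit of a message by probing a few positions of a corrupted codeword \cite{KT00}. For Hamming errors, two queries suffice at exponential length, by the Hadamard code, and three suffice at subexponential length \cite{Yek08,Efr12}. Insertions and deletions are harder to handle, since the decoder no longer knows which bit of the codeword it is probing.

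LDCs for such errors, called \emph{Insdel LDCs}, were introduced by Ostrovsky and Paskin-Cherniavsky \cite{OP15}. Polynomial length is achievable with polylogarithmically many adaptive queries \cite{OP15,BBG20}. Blocki et al.\ \cite{BCG21} showed that a constant number of queries requires exponential length, even with a private key. The purpose of this paper is to give a short proof of their theorem.

We work in their model. Throughout, codes are binary, $m\ge2$, $\delta\in(0,1]$, $\eps\in(0,\frac12]$, and $\log$ is to base $2$. We write $\ED(y,z)$ for the least number of insertions and deletions that turn $y$ into $z$.

\begin{definition}\label{def:ldc}
A map $C\colon\{0,1\}^n\to\{0,1\}^m$ is a \emph{$(q,\delta,\eps)$ Insdel LDC} if some randomized algorithm $\Dec$, reading at most $q$ bits of $z$, satisfies
\begin{equation}\label{eq:dec}
\Pr[\Dec(z,|z|,i)=x_i]\ge\tfrac12+\eps\qquad\text{for all } i\in[n]
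\end{equation}
whenever $\ED(C(x),z)\le2\delta m$. The decoder is \emph{non-adaptive} if it chooses all its queries before reading any bit.

In the \emph{private-key} setting, $C$ and $\Dec$ share a random key, and $z$ is produced by a channel that sees the message and the codeword but not the key. For each message and each channel, the probability over the key that $\ED(C(x),z)\le 2\delta m$ while \eqref{eq:dec} fails must be at most $\eps/2$.
\end{definition}

In \cite{BCG21} this failure probability is required to be negligible, so their private-key codes meet Definition~\ref{def:ldc} for all large $n$. An ordinary code is a private-key code with an empty key.

\subsection{Our results}

\subsubsection{Lower bounds for $q\ge3$ queries}

The main theorem of Blocki et al.\ \cite[Theorem 3]{BCG21} says that a non-adaptive $(q,\delta,\eps)$ Insdel LDC with $q\ge 3$ satisfies
\begin{equation}\label{eq:old}
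m=\exp\left(\Omega\left(\frac{\delta}{\ln^2(q/\eps)}\,(\eps^3n)^{1/\kappa}\right)\right).
\end{equation}
Here $\kappa=2q-4$ for ordinary codes and $\kappa=2q-3$ for private-key codes. (For ordinary codes with $q=3$, they state only $m=\exp(\Omega_{\delta,\eps}(\sqrt n))$.) We prove the following.

\begin{theorem}\label{thm:main}
For $q\ge2$, every non-adaptive $(q,\delta,\eps)$ Insdel LDC, with or without a private key, satisfies
\[
\eps^2n\le\left(\frac{76\log m}{\delta}\right)^{2\floor{q/2}}.
\]
\end{theorem}

For $q\ge3$ we have $2\floor{q/2}\le2q-4$, and the base on the right exceeds $1$. Hence $\log m\ge\frac{\delta}{76}(\eps^3n)^{1/\kappa}$ for both values of $\kappa$. Since $\ln(q/\eps)>1$, this gives every case of \eqref{eq:old}.

Changing one lemma makes the exponent logarithmic in $q$.

\begin{theorem}\label{thm:log}
For $q\ge2$, every non-adaptive $(q,\delta,\eps)$ Insdel LDC, with or without a private key, satisfies
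\[
\eps^2n\le\left(\frac{100\,q\log m}{\delta}\right)^{2\floor{\log q}}.
\]
\end{theorem}

\paragraph{Adaptive decoders}
By a reduction of Katz and Trevisan, recalled in Section~\ref{sec:prelim}, both theorems hold for adaptive decoders with $\eps$ replaced by $\eps/2^{q-1}$. In Theorem~\ref{thm:main} it is enough to change $76$ to $304$.

\begin{corollary}\label{cor:poly}
Let $\delta,\eps$ be constants and $m\le n^{O(1)}$. With or without a private key, a $(q,\delta,\eps)$ Insdel LDC has $q=2^{\Omega(\sqrt{\log n})}$ if its decoder is non-adaptive, and $q\ge(\frac12-o(1))\log n$ in general.
\end{corollary}

The corresponding bound in \cite{BCG21} is $q=\Omega(\log n/\log\log n)$. The corollary shows that the polylogarithmic-query constructions cannot be made non-adaptive at polynomial length.

\subsubsection{Lower bounds for 2 queries}

Blocki et al.\ also proved that $2$-query codes have $m=\exp(\Omega_{\delta,\eps}(n))$, and that linear or affine ones have $n=O_{\delta,\eps}(1)$. Both statements follow from our last result. For ordinary codes, its qualitative content is due to Gupta \cite{Gup24}.

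\begin{theorem}\label{thm:two}
Every $(2,\delta,\eps)$ Insdel LDC, adaptive or not, with or without a private key, satisfies $n=O((\delta\eps)^{-4})$.
\end{theorem}

\subsection{Overview of techniques}

\paragraph{The earlier strategy}
Blocki et al.\ apply random errors so that each gap between consecutive queries is stretched by an unpredictable factor. The difficulty is to make the factors nearly independent for gaps of all lengths at once. They superimpose $O(\log m)$ layers of deletions with random rates, prove an anti-concentration bound by conditioning on all layers but one, and count good tuples in boxes. To reach $\kappa=2q-4$, they use a second error distribution that depends on the decoder.

\paragraph{One walk for all scales}
We let a reading head move along the codeword with independent steps $1+\lambda Z_t$, where the $Z_t$ are standard Cauchy variables. A sum of $d$ of them is distributed as $dZ$. So a gap $d$ becomes exactly $d(1+\lambda Z)$, independently for different gaps. The mean of $|Z|$ diverges only logarithmically, which lets us take $\lambda$ of order $\delta/\log m$.

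\paragraph{One set for all queries}
Increasing $d$ by a factor of at most $1+\lambda/2$ lowers the density of $d(1+\lambda Z)$ by a factor of at most $4$. We may therefore round every gap to a geometric grid $G$ with $O(\delta^{-1}\log^2m)$ points. Now translate each rounded query so that its \emph{middle} point is $0$. All the queries then lie in one set $U$ of size at most $2|G|^{\floor{q/2}}$. The bits at $U$ carry information about every message bit, so $U$ must be large compared with $n$.

\subsection{Open questions}

Gupta \cite{Gup24} conjectured that non-adaptive decoding needs $q=\Omega(n)$ at every length, even against deletions alone. Theorem~\ref{thm:log} is far from this. Our walk also steps backwards, so it uses insertions, and we claim nothing for codes that resist only deletions. It would be interesting to remove either the backward steps or the factor $\log m$ while keeping the proof short.

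\subsection{Further discussion about related work}

Gupta \cite{Gup24} proved that for constant $q,\delta,\eps$, ordinary codes have $n=O(1)$ at any length. In that regime this is stronger than Theorem~\ref{thm:main}, and we do not reprove it for $q\ge3$. The proof chooses code-dependent scales through a recursive family of weight functions. Its statement does not address private keys or give the dependence on the parameters in \eqref{eq:old}.

Several of our ideas are borrowed. Random shifts, random stretching and geometric scales come from \cite{BCG21}, and the information bound comes from \cite{KT00}. Replacing a query by a representative with nearby gaps is Gupta's reformulation of \cite{BCG21}. Multiscale random edits also appear in lower bounds for edit distance \cite{AKO10} and pseudorandom codes \cite{WWYZ26}. The stability of the Cauchy law is a familiar tool in sketching \cite{Ind06}, and Lemma~\ref{lem:harnack} is Harnack's inequality for the Poisson kernel. The halving in Section~\ref{sec:log} is modeled on universal trees \cite{JL17,CDF19}. To our knowledge, what is new is the Cauchy walk as an error distribution for LDCs, and the packing of all representatives into one set.

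\subsection{Organization}

Section~\ref{sec:prelim} collects preliminaries, Section~\ref{sec:walk} describes the error distribution, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. These three sections contain the whole proof of \eqref{eq:old}. The supplementary Theorems~\ref{thm:log} and~\ref{thm:two} are proved in Sections~\ref{sec:log} and~\ref{sec:two}.

\section{Notation and Preliminary Lemmas}\label{sec:prelim}

The message $x\in\{0,1\}^n$ is uniformly random and $y$ is its encoding. Indices of $y$ are read modulo $m$, and $y_S$ is the restriction of $y$ to $S$. We let $R$ denote the key together with all coins of the encoder and decoder. Once $R$ is fixed, $y$ is a function of $x$. Moreover, on words of length $m$, a non-adaptive decoder for $x_i$ then reads a fixed set $Q_i\subseteq[m]$, which we may assume is nonempty.

We use two textbook facts about mutual information \cite{CT06}.

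\begin{proposition}\label{prop:info}
Let $y$ be a function of $x$, and let $S$ be a fixed set of positions.
\begin{enumerate}
\item $\sum_{i=1}^n I(x_i;y_S)\le|S|$.
\item If a function of $y_S$ equals $x_i$ with probability $\frac12+a$, where $a\in[-\frac12,\frac12]$, then $I(x_i;y_S)\ge2a^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The $x_i$ are independent, so the sum is at most $I(x;y_S)\le|S|$. By Fano's and Pinsker's inequalities, $I(x_i;y_S)\ge1-H(\frac12+a)\ge2a^2$, where $H$ is the binary entropy.
\end{proof}

An \emph{error pattern} is a map $\phi\colon\Z\to\Z$. It turns $y$ into $y^\phi=y_{\phi(1)}\cdots y_{\phi(m)}$. Put
\[
\Delta_t=\phi(t)-\phi(t-1)-1,\qquad \cost(\phi)=|\phi(0)|+\sum_{t=1}^m|\Delta_t|,
\]
and call $\phi$ \emph{legal} if $\cost(\phi)\le\delta m$.

\begin{lemma}\label{lem:edit}
If $\phi$ is legal, then $\ED(y,y^\phi)\le2\delta m$.
\end{lemma}
\begin{proof}
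Shifting a block $y_ay_{a+1}\cdots y_b$ by $\pm1$, that is, adding $\pm 1$ to all its indices, takes one deletion and one insertion. Shift the whole word by $\phi(0)$. Then, for $t=1,\dots,m$, shift the suffix starting at position $t$ by $\Delta_t$. After stage $t$, each position $j\ge t$ holds $y_{\phi(t)+j-t}$. So we reach $y^\phi$ after $2\,\cost(\phi)$ operations.
\end{proof}

For fixed $R$ and $\phi$, define the decoder's advantage $a_i=\Pr_x[\Dec(y^\phi,m,i)=x_i]-\frac12$.

\begin{lemma}\label{lem:adv}
Let $\phi$ be a random error pattern, independent of $x$ and $R$, that is legal with probability at least $\delta/6$. For a $(q,\delta,\eps)$ Insdel LDC, with or without a private key, $\E_{R,\phi}[a_i^2]\ge\delta\eps^2/24$ for all $i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:edit}, each fixed legal $\phi$ is a channel within the error budget. The decoder succeeds against it with probability at least $(1-\frac\eps2)(\frac12+\eps)\ge\frac12+\frac\eps2$. Thus $\E[a_i\mid\phi\text{ legal}]\ge\eps/2$, and Jensen's inequality gives $\E[a_i^2]\ge\frac\delta6\cdot\frac{\eps^2}{4}$.
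\end{proof}

This is the only place where we use the correctness of the decoder, and it needs only the averaged bound $\E[a_i\mid\phi\text{ legal}]\ge\eps/2$.

\paragraph{Removing adaptivity \cite{KT00}}
Given an adaptive decoder, guess its first $q-1$ answers at random and read the $q$ positions it would then query. Output its answer if the guesses were right, and a random bit otherwise. The new decoder is non-adaptive, and its advantage on every word is exactly $2^{1-q}$ times the original one. So it satisfies Lemma~\ref{lem:adv} with $\eps/2^{q-1}$ in place of $\eps$.

\section{The Error Distribution}\label{sec:walk}

A standard Cauchy variable $Z$ has density $1/(\pi(1+z^2))$ and characteristic function $e^{-|\theta|}$. In particular, a sum of $d$ independent copies of $Z$ has the law of $dZ$.

\paragraph{Description of the error distribution}
Let $\lambda=\delta/(6\log m)$. Take $W_0$ uniform in $[0,m)$ and standard Cauchy variables $(Z_t)_{t\in\Z}$, all independent. For $t\in\Z$, define $W_t$ and $\phi(t)$ by
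\[
W_t-W_{t-1}=1+\lambda Z_t,\qquad \phi(t)=\floor{W_t}.
\]
Even conditioned on all the $Z_t$, each $W_s$ is uniform modulo $m$.

\begin{lemma}\label{lem:legal}
The pattern $\phi$ is legal with probability at least $\delta/6$.
\end{lemma}
\begin{proof}
We have $\Delta_t=\floor{\xi+\lambda Z_t}$, where $\xi$ is the fractional part of $W_{t-1}$. Conditioned on the Cauchy variables, $\xi$ is uniform in $[0,1)$, so the conditional mean of $|\Delta_t|$ is $\lambda|Z_t|$.

Let $\mathcal F$ be the event that $|Z_t|\le2m$ for all $t\in[m]$. Since $\Pr[|Z|>2m]\le1/(\pi m)$, we have $\Pr[\mathcal F]\ge2/3$. Also,
\[
\E\Big[\mathbf 1_{\mathcal F}\sum_{t=1}^m|\Delta_t|\Big]
\le\lambda m\int_0^{2m}\frac{2z\,dz}{\pi(1+z^2)}
=\lambda m\,\frac{\ln(1+4m^2)}{\pi}\le\lambda m\log m=\frac{\delta m}{6}.
\]
By Markov's inequality, $\sum_{t=1}^m|\Delta_t|\le\delta m/2$ with probability at least $\frac23-\frac13=\frac13$. This event depends on $W_0$ only through its fractional part. It is therefore independent of the event $\phi(0)\le\delta m/2$, which has probability at least $\delta/2$.
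\end{proof}

The \emph{gaps} of a set $T=\{t_1<\dots<t_k\}\subset\Z$ are the numbers $d_j=t_{j+1}-t_j$. We call $T'\subset\Z$ an \emph{$\eta$-copy} of $T$ if $|T'|=|T|$ and its gaps satisfy $d_j\le d_j'\le(1+\eta)d_j$ for all $j$. We regard $\phi(T)$ as the tuple $(\phi(t_1),\dots,\phi(t_k))$ modulo $m$.

\begin{lemma}\label{lem:harnack}
If $T'$ is an $\eta$-copy of $T$ and $|T|=k\ge1$, then for every function $h\ge0$,
\[
\E\,h(\phi(T))\le(1+2\eta/\lambda)^{2(k-1)}\;\E\,h(\phi(T')).
\]
\end{lemma}
\begin{proof}
The tuple $\phi(T)$ is a function of $W_{t_1}\bmod m$ and the increments $W_{t_{j+1}}-W_{t_j}$. These variables are independent, and the first is uniform. The increment over a gap $d$ has the law of $d(1+\lambda Z)$, with density
\[
p_d(u)=\frac{\lambda d}{\pi\rho_d^2},\qquad\text{where $\rho_d$ is the distance from $(u,0)$ to $(d,\lambda d)$ in $\mathbb R^2$.}
\]
Let $d\le d'\le(1+\eta)d$. The triangle inequality and $\rho_d\ge\lambda d$ give
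\[
\rho_{d'}\le\rho_d+2\eta d\le(1+2\eta/\lambda)\rho_d .
\]
Hence $p_d\le(1+2\eta/\lambda)^2p_{d'}$ pointwise. Multiply over the $k-1$ gaps.
\end{proof}

\section{Lower Bounds for $q$-query Insdel LDCs}\label{sec:main}

Call a finite set $U\subset\Z$ \emph{$(q,\eta)$-universal} if it contains an $\eta$-copy of every nonempty $T\subseteq[m]$ with $|T|\le q$.

\begin{lemma}\label{lem:key}
Let $U$ be $(q,\eta)$-universal and let $K=(1+2\eta/\lambda)^{2(q-1)}$. Every non-adaptive $(q,\delta,\eps)$ Insdel LDC, with or without a private key, satisfies $\delta\eps^2n\le12K|U|$.
\end{lemma}
\begin{proof}
Fix $R$, and let $Q_i'\subseteq U$ be an $\eta$-copy of $Q_i$. Below, each mutual information is taken over $x$ with $\phi$ fixed. Apply Proposition~\ref{prop:info}(2), then Lemma~\ref{lem:harnack}, then the inclusion $Q_i'\subseteq U$:
\[
2\,\E_\phi[a_i^2]\le\E_\phi I(x_i;y_{\phi(Q_i)})\le K\,\E_\phi I(x_i;y_{\phi(Q_i')})\le K\,\E_\phi I(x_i;y_{\phi(U)}).
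\]
By Proposition~\ref{prop:info}(1), summing over $i$ gives $2\sum_i\E_\phi[a_i^2]\le K|U|$. Now average over $R$. By Lemmas~\ref{lem:adv} and~\ref{lem:legal}, the left side becomes at least $\delta\eps^2n/12$.
\end{proof}

It remains to exhibit a small universal set. For $0<\eta\le1$ and $M\ge2$, define the grid
\[
G(\eta,M)=\{0\}\cup\big\{\floor{(1+\eta)^j}:0\le j\le\lceil\log_{1+\eta}M\rceil\big\}.
\]
It has at most $3+\eta^{-1}\log M$ elements, since $\log(1+\eta)\ge\eta$. Every integer $d\in[1,M]$ can be rounded up to an element of the grid in $[d,(1+\eta)d]$: take the least $j\ge0$ with $(1+\eta)^j\ge d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\floor{q/2}$, $\eta=\lambda/2$ and $G=G(\eta,m)$. Then $|G|\le15\delta^{-1}\log^2m$. Let $U$ consist of all sums of $r$ elements of $G$, together with their negatives.

Given $T\subseteq[m]$ with $1\le |T|\le q$, round each gap up to $G$ and place a median point at $0$. At most $r$ gaps lie on either side of that point, so the resulting $\eta$-copy lies in $U$. Thus $U$ is $(q,\eta)$-universal, with $|U|\le2|G|^r$ and $K=4^{q-1}\le16^r$. Lemma~\ref{lem:key} yields
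\[
\eps^2n\le\frac{24}{\delta}\left(\frac{240\log^2m}{\delta}\right)^{r}\le\left(\frac{76\log m}{\delta}\right)^{2r},
\]
because $r\ge1$ and $24\cdot240<76^2$.
\end{proof}

\section{Stronger Lower Bounds for Many Queries}\label{sec:log}

We keep Lemma~\ref{lem:key} and choose the universal set more economically.

\begin{lemma}\label{lem:universal}
Let $0<\eta\le1$ and $G=G(\eta/(2q),2m)$. Define $U_0=\{0\}$ and $U_k=U_{k-1}+(G\cup-G)$. Then $U_{\floor{\log q}}$ is $(q,\eta)$-universal.
\end{lemma}
\begin{proof}
Let $T\subseteq[m]$ with $1\le|T|\le q$. We show by induction on $|T|$ that, whenever $|T|<2^{k+1}$, there is an $\eta$-copy $T'$ of $T$ with $0\in T'\subseteq U_k$. If $|T|=1$, take $T'=\{0\}$.

Otherwise, cut $T$ at a largest gap $d$ into a left part $A$ and a right part $B$. Since $U_k=-U_k$, we may reflect $T$ if necessary and assume $|B|\le|A|$. Then $|B|<2^k$. By induction there are $\eta$-copies $A'\subseteq U_k$ and $B'\subseteq U_{k-1}$, both containing $0$.

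Put $e=d+\max A'-\min B'$. Copying at most doubles diameters, so
\[
d\le e\le2\,\mathrm{diam}(T)\le2\min(m,qd).
\]
Hence some $g\in G$ satisfies $e\le g\le(1+\frac{\eta}{2q})e\le e+\eta d$. The set $T'=A'\cup(g+B')$ contains $0$ and lies in $U_k$. The gap between its two parts is $d+g-e\in[d,(1+\eta)d]$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take $\eta=\lambda/(2q)$ and $k=\floor{\log q}\ge1$. Then $K=(1+1/q)^{2(q-1)}<8$. The grid in Lemma~\ref{lem:universal} has size at most
\[
3+24q^2\delta^{-1}\log m\,\log(2m)\le51q^2\delta^{-1}\log^2m .
\]
Since $|U_k|\le(2|G|)^k$, Lemma~\ref{lem:key} gives
\[
\eps^2n\le\frac{96}{\delta}\left(\frac{102\,q^2\log^2m}{\delta}\right)^k\le\left(\frac{100\,q\log m}{\delta}\right)^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For non-adaptive decoders, Theorem~\ref{thm:log} gives
\[
\log n\le2\log q\,\big(\log q+\log\log n+O(1)\big)+O(1),
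\]
so $\log q=\Omega(\sqrt{\log n})$. For adaptive decoders the right side gains a term $2q$. If $q\le\log n$, all its other terms are $o(\log n)$, so $q\ge(\frac12-o(1))\log n$.
\end{proof}

\section{Bounds for 2-query Insdel LDCs}\label{sec:two}

Two queries have only one gap, so the steps of the walk need not be independent. In this section we take $\lambda=\delta/6$, a single Cauchy variable $Z$, and
\[
W_t=W_0+t(1+\lambda Z),\qquad\phi(t)=\floor{W_t},
\]
with $W_0$ as before. Lemma~\ref{lem:legal} still holds. Indeed, repeat its proof with $\mathcal F=\{|Z|\le1\}$. Then $\Pr[\mathcal F]=\frac12$ and $\E[\mathbf 1_{\mathcal F}\sum_t|\Delta_t|]\le\delta m/12$, so $\sum_t|\Delta_t|\le\delta m/2$ with probability at least $\frac12-\frac16=\frac13$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Halving $\eps$, we may assume the decoder is non-adaptive. By Lemma~\ref{lem:adv}, we can fix $R$ so that $\sum_i\E_\phi[a_i^2]\ge\delta\eps^2n/24$. Write bits as $\pm1$, and put $y(w)=y_{\floor w}$ for real $w$. We may assume that the decoder for $x_i$ reads exactly two positions, at distance $d_i$, and that $d_1\le\dots\le d_n$.

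If the bits read are $b$ and $b'$, the output is a linear combination of $1,b,b',bb'$ whose squared coefficients sum to $1$. By Cauchy--Schwarz,
\[
4a_i^2\le(\E_x[x_ib])^2+(\E_x[x_ib'])^2+(\E_x[x_ibb'])^2 .
\]
Each $W_t$ is uniform modulo $m$, and $\sum_i(\E_x[x_iy(w)])^2\le1$ for every $w$ by Bessel's inequality. Averaging over $\phi$ and summing over $i$ therefore gives
\begin{equation}\label{eq:S}
\frac{\delta\eps^2n}{6}\le2+S,\qquad S=\sum_{i=1}^n\E_\phi\big(\E_x[x_i\,y(W_0)\,y(W_{d_i})]\big)^2 .
\end{equation}

Expand the square using an independent message $x'$ with codeword $y'$. With $\sigma_i=x_ix_i'$ and $f(w)=y(w)y'(w)$, we get
\[
S=\E_{x,x'}\sum_{i=1}^n\sigma_i\,\E_\phi[f(W_0)f(W_{d_i})].
\]
The function $f$ is $m$-periodic and $\pm1$-valued, so its Fourier coefficients, indexed by $\theta\in\frac{2\pi}m\Z$, satisfy $\sum_\theta|\hat f(\theta)|^2=1$. Parseval's identity and the characteristic function of $Z$ give
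\[
\E_\phi[f(W_0)f(W_d)]=\sum_\theta|\hat f(\theta)|^2\,\psi(|\theta|d),\qquad\text{where }\psi(u)=e^{-\lambda u}\cos u .
\]
On $[0,\infty)$ we have $|\psi|\le1$, and the total variation of $\psi$ is at most $1+1/\lambda$. Since the $d_i$ are sorted, summation by parts shows that for every $\theta$,
\[
\sum_{i=1}^n\sigma_i\,\psi(|\theta|d_i)\le\Big(2+\frac1\lambda\Big)\max_{k\le n}|\sigma_1+\dots+\sigma_k| .
\]
The $\sigma_i$ are independent uniform signs. By Doob's $L^2$ maximal inequality, the maximum has mean at most $2\sqrt n$. Hence $S\le16\sqrt n/\delta$, and \eqref{eq:S} gives $\sqrt n\le108/(\delta\eps)^2$.
\end{proof}

\end{document}
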